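\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\e}{\varepsilon}
\newcommand{\av}[1]{\Bigl\langle #1\Bigr\rangle}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Stochastic Clearing Systems Served in Rotation:\\
Random-Matrix Headways and a Cube-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies $n$ drifted Brownian inputs that are cleared one after another in a fixed cyclic order, instead of all at once. First, we construct a policy that times the clearings by a circular Dyson Brownian motion driven by the inputs. For long tours its saving over the time-based policy approaches the sum of the $n$ single-input savings, whereas the best simultaneous policy earns only a weighted mean of them. Second, for identical inputs whose demand per tour has coefficient of variation $\e$, we prove that keeping the order costs $\frac{\pi^2}{3}n(n^2-1)\e^2(1+o(1))$ single-input savings, uniformly as $n\e\to0$. For fixed $n$, the times between clearings under every asymptotically optimal policy follow the eigenvalue spacings of a random unitary matrix. Finally, for all $n$ and all $\e\le1$, the optimal saving is of order $\min\{n,(n/\e^2)^{1/3}\}$ times that of the best simultaneous policy.
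\end{abstract}

\section{Introduction}

In a stochastic clearing system, random input piles up until it is removed in one step \cite{Stid74,Stid77}. Orders waiting for a truck and passengers waiting for a bus are the standard examples. When there are several inputs, one resource often attends to them in turn. A collection vehicle calls at its suppliers along a fixed route, or a loading dock handles its destinations in a fixed sequence. The operator may choose the time of each visit, but not the order of the visits.

Wei, \c{C}etinkaya and Cline \cite{WCC} solve the case in which all inputs are cleared at the same instant. Let input $i$ have drift $D_i$, diffusion coefficient $\sigma_i$ and waiting cost $\omega_i$, and put
\[
g_i=\frac{\omega_i\sigma_i^2}{2D_i}.
\]
For input $i$ alone, $g_i$ is what the quantity-based policy saves per unit time over the time-based policy (TP) with the same frequency. For $n$ inputs cleared together, the best rule is the instantaneous rate policy (IRP), which clears when the weighted load reaches a threshold. Its saving, as computed in \cite{WCC}, can be written $\sum_i\omega_iD_ig_i/\sum_i\omega_iD_i$. This is a \emph{mean} of the $g_i$. Separate quantity-based policies would earn their \emph{sum}, but their clearing times move against each other like random walks and eventually break any fixed order.

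In this paper, we ask how much of the sum can be kept when the inputs are cleared in rotation, and what a good rotation looks like. The answer involves the circular unitary ensemble (CUE) of random matrix theory, although the model has only independent inputs and linear waiting costs.

\subsection{Related Work}

For a single clearing process, \cite{Stid74,Stid77} obtain the limiting distribution and the optimal clearing level. \cite{JK} optimizes regenerative clearing times under nonlinear holding costs, \cite{WCC2} compares the service performance of time, quantity and hybrid policies, and \cite{WP} treats batching with abandonment. The closest work is \cite{WCC}. We use its model and its formula for the waiting time in one cycle, and our policy class contains its class.

Fixed cyclic orders are familiar in lot scheduling and polling. \cite{MRW} approximates dynamic cyclic policies by diffusion control problems, under a time scale decomposition assumption. \cite{HDP} proves asymptotic optimality on the fluid scale for polling systems with large switchover times. In our model TP is already optimal on the fluid scale, and we determine the next two terms.

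Random-matrix headways were observed among the buses of Cuernavaca in \cite{KS}. \cite{BBDS} models them as arrival times of processes conditioned not to intersect. Our policy likewise uses passage times of non-colliding processes, namely Dyson's motion on the circle \cite{Dyson,HW}. \cite{CCP} obtains Dyson's motion on the line as a Nash equilibrium among players who control their drifts at quadratic cost. It is also classical that confining a Brownian motion by a drift with quadratic cost leads to a principal eigenvalue \cite{Holland,LL}. A clearing policy, however, controls no drift. It chooses stopping times, and the order constraint applies only at those times. Our lower bound shows that this freedom gains nothing to leading order when $n\e$ is small, uniformly in $n$. It uses the variational form of the Dirichlet integral from \cite{DV}. When $n\e$ is large the eigenvalue no longer gives the answer. The exponent $1/3$ that appears there was suggested by the degrees of freedom of isotonic regression \cite{MW}.

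\subsection{Contributions}

The results are the following. To our knowledge, they are new.
\begin{enumerate}
\item For arbitrary inputs, we construct a Dyson policy (DP) that respects the order and saves $\sum_ig_i-O(1/m)$, where $m$ is the mean tour length. No policy saves more than $\sum_ig_i$ (Theorem \ref{thm:DP}).
\item For identical inputs, we find the cost of the order constraint with its sharp constant, uniformly in $n$. The lower bound covers history-dependent and randomized policies, and DP attains it asymptotically (Theorem \ref{thm:sharp}).
\item We prove that every asymptotically optimal policy for a fixed number of identical inputs has CUE headways (Theorem \ref{thm:CUE}).
\item We determine the optimal saving up to absolute constants for any number of identical inputs. It is at first proportional to $n$ and then follows a cube-root law (Theorem \ref{thm:cube}).
\end{enumerate}

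Section \ref{sec:problem} defines the model and the criteria. Section \ref{sec:service} proves the first three results, and Section \ref{sec:many} proves the fourth. Section \ref{sec:cost} draws the consequences for average cost, and Section \ref{sec:concl} concludes. Two technical proofs are in the Appendix.

\section{Problem Description}\label{sec:problem}

There are $n\ge2$ inputs with cumulative demands $N_i(t)=D_it+\sigma_iB_i(t)$, where $D_i,\sigma_i>0$. The process $(B_1,\dots,B_n)$ is a standard $n$-dimensional Brownian motion for a filtration $\{\mathcal G_t\}$ that satisfies the usual conditions and may carry additional randomness. One unit of input $i$ costs $\omega_i>0$ per unit time while it waits and $c_i$ to transport. Each tour of the $n$ inputs has a fixed cost $A_D$. As in \cite{WCC}, loads are signed Brownian increments and clearing takes no time. Moving between inputs also takes no time.

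A \emph{rotation policy} is a family of stopping times $\tau_{i,k}$ with finite second moments such that $\tau_{i,0}=0$ and
\begin{equation}\label{order}
\tau_{1,k}\le\tau_{2,k}\le\dots\le\tau_{n,k}\le\tau_{1,k+1}.
\end{equation}
Visit $(i,k)$ occurs at time $\tau_{i,k}$ and clears input $i$ for the $k$-th time. Visit $(n+1,k)$ means $(1,k+1)$. The \emph{cycle lengths} are $T_{i,k}=\tau_{i,k}-\tau_{i,k-1}$, and the \emph{headways} are $H_{i,k}=\tau_{i+1,k}-\tau_{i,k}$. We require that the \emph{mean tour length} $m=\lim_K\E[\tau_{n,K}]/K$ exists in $(0,\infty)$. By (\ref{order}), $\E[\tau_{i,K}]/K\to m$ for every $i$. No renewal structure is assumed.

\subsection{Service Performance Criterion}

The average weighted delay rate is
\[
AWDR=\limsup_{K\to\infty}\frac1{Km}\sum_{k=1}^K\sum_{i=1}^n\omega_i\,
\E\int_{\tau_{i,k-1}}^{\tau_{i,k}}\bigl(N_i(t)-N_i(\tau_{i,k-1})\bigr)dt .
\]
For a renewal policy with $\tau_{1,k}=\dots=\tau_{n,k}$, this is the criterion of \cite{WCC}. We compare policies with the same $m$, that is, with the same clearing frequency for each input. The \emph{saving} of a policy is the amount by which its AWDR falls below the value $\frac m2\sum_i\omega_iD_i$ of TP.

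\subsection{Average Cost Criterion}

When $m$ is also a decision variable, the objective is
\[
AC=\frac{A_D}{m}+\sum_{i=1}^nc_iD_i+AWDR .
\]

\section{Service Performance Model}\label{sec:service}

In this section and the next, $m$ is taken as the unit of time. Thus $\tau_{i,k}$ stands for $\tau_{i,k}/m$, and $B_i(t)$ for $m^{-1/2}B_i(mt)$. The normalized inputs are
\[
X_i(t)=\frac{N_i(mt)}{D_im}=t+\e_iB_i(t),\qquad \e_i=\frac{\sigma_i}{D_i\sqrt m}.
\]
We put $\e=\max_i\e_i$ and $\delta=\e^{2/5}$. The letters $c,C$ denote positive absolute constants that may change from line to line. For random variables $a_k$ indexed by tours, we write
\[
\langle a_k\rangle=\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\E[a_k].
\]

\subsection{A Quadratic Formula for the Delay Rate}

The deviation of the load cleared at visit $(i,k)$ from its target is
\[
\xi_{i,k}=X_i(\tau_{i,k})-X_i(\tau_{i,k-1})-1 .
\]
The following formula is \cite[Proposition 2]{WCC} summed over cycles.

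\begin{prop}\label{prop:quad}
Every rotation policy satisfies
\[
AWDR=\frac m2\sum_{i=1}^n\omega_iD_i-\sum_{i=1}^ng_i+\av{\sum_{i=1}^n\frac{g_i}{\e_i^2}\,\xi_{i,k}^2}.
\]
\end{prop}

\begin{proof}
Let $W$ be a Brownian motion and $T$ a stopping time with $\E T^2<\infty$. Then
\begin{equation}\label{wald}
\E W(T)=0,\qquad \E W(T)^2=\E T,\qquad \E\int_0^TW(t)dt=\E[TW(T)].
\end{equation}
The last identity holds because $TW(T)-\int_0^TW\,dt=\int_0^Tt\,dW$, and the square root of the quadratic variation $T^3/3$ is integrable. Apply (\ref{wald}) to the increments of $B_i$ after $\tau_{i,k-1}$. The expected integral of the normalized load over the cycle is
\[
\tfrac12\E(1+\xi_{i,k})^2-\tfrac12\e_i^2\,\E T_{i,k}.
\]
Moreover, $\sum_{k\le K}\E\xi_{i,k}=\E\tau_{i,K}-K=o(K)$. Multiply by $\omega_iD_im=2g_i/\e_i^2$, sum over $i$, and average over $k$.
\end{proof}

We call the inputs \emph{identical} if $(D_i,\sigma_i,\omega_i)$ does not depend on $i$. The saving is then $g_1(n-\LL)$, where
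\[
\LL=\e^{-2}\av{\sum_{i=1}^n\xi_{i,k}^2}
\]
is the \emph{loss} of the policy. TP has loss $n$ and IRP has loss $n-1$. Let $\LL^*(n,\e)$ be the infimum of $\LL$ over rotation policies. Without (\ref{order}) the infimum would be zero, so $\LL^*$ is the cost of keeping the order.

\subsection{Dyson Policy}

Let $\mathcal A=\{z\in\R^n:z_1>z_2>\dots>z_n>z_1-1\}$. On $\mathcal A$ define
\[
\psi(z)=\prod_{i<j}\sin\pi(z_i-z_j),\qquad
v_i(z)=\partial_i\log\psi(z)=\pi\sum_{j\ne i}\cot\pi(z_i-z_j).
\]
Then $0<\psi\le1$, $\psi$ vanishes on $\partial\mathcal A$, and $\partial_iv_i\le0$. By the Vandermonde formula, $\psi$ is a constant multiple of $\det[\exp(2\pi\sqrt{-1}\,(l-\frac{n+1}2)z_j)]_{j,l=1}^n$. This gives the well-known relation $-\Delta\psi=\lambda_n\psi$, or equivalently
\begin{equation}\label{eigen}
-\dv v-|v|^2=\lambda_n,\qquad
\lambda_n=4\pi^2\sum_{l=1}^n\Bigl(l-\frac{n+1}2\Bigr)^2=\frac{\pi^2}3n(n^2-1).
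\end{equation}

Under DP, the operator keeps a counter $Z_i$ for each input:
\begin{equation}\label{sde}
dZ_i(t)=dX_i(t)+\e^2v_i(Z(t))\,dt,\qquad Z_i(0)=1-i/n .
\end{equation}
Input $i$ is cleared each time its counter reaches a new positive integer:
\[
\tau_{i,k}=\inf\{t:Z_i(t)=k\},\qquad k\ge1 .
\]
Without the term $\e^2v_i$, these would be separate quantity-based policies. With it, the counters repel each other. For identical inputs, $Z$ is a circular Dyson Brownian motion with a common drift.

\begin{lem}\label{lem:DP}
Equation (\ref{sde}) has a strong solution that stays in $\mathcal A$ forever. For every integrable stopping time $\tau$ and every $t>1$,
\begin{align}
\E\int_0^\tau|v(Z(s))|^2ds&\le\lambda_n\E\tau+2\e^{-2}|\log\psi(Z(0))|,\label{energy}\\
\PP(T_{i,k}>t)&\le n\exp\Bigl(-\frac{(t-1)^2}{2n\e^2t}\Bigr).\label{tail}
\end{align}
\end{lem}

\begin{proof}
The coefficients are smooth in $\mathcal A$. Since $\sum_iv_i=0$, the mean of the $Z_i$ is a Brownian motion with drift one. Hence a strong solution exists until $\psi(Z)$ approaches zero. Let $G$ be the generator. The function $\psi$ is constant along $(1,\dots,1)$, and $\partial_i^2(1/\psi)\ge0\ge\partial_i^2\log\psi$. From $\e_i\le\e$ and (\ref{eigen}) we obtain
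\[
G\frac1\psi\le\frac{\e^2\lambda_n}{2}\,\frac1\psi,\qquad
G\log\psi\ge\frac{\e^2}2\bigl(|v|^2-\lambda_n\bigr).
\]
By the first inequality, $e^{-\e^2\lambda_nt/2}/\psi(Z(t))$ is a nonnegative local supermartingale, so the boundary is never reached. The second inequality, localization and $\log\psi\le0$ give (\ref{energy}).

For (\ref{tail}), fix a finite stopping time $s$ and $\theta>0$. Put $w_j(t)=Z_j(s+t)-Z_j(s)-t$ and $f(x)=e^{-\theta x}$. The drift of $\sum_jf(w_j)$ is
\[
\sum_j\frac{\e_j^2}2f''(w_j)+\e^2\sum_{j<l}\pi\cot\pi(Z_j-Z_l)\,\bigl(f'(w_j)-f'(w_l)\bigr).
\]
Here $w_j-w_l=x-x_0$, where $x,x_0\in(0,1)$ are the values of $Z_j-Z_l$ at times $s+t$ and $s$. For such numbers $(x-x_0)\pi\cot\pi x\le1$. Indeed, for $x\le\frac12$ the left side is at most $\pi x\cot\pi x$, and the other case is symmetric. Since $f''$ is positive and convex, the difference quotient of $f'$ between $w_j$ and $w_l$ lies in $[0,\frac12(f''(w_j)+f''(w_l))]$. The drift is therefore at most $\frac12n\e^2\theta^2\sum_jf(w_j)$, and so
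\[
\E e^{-\theta w_i(t)}\le ne^{n\e^2\theta^2t/2}.
\]
Take $s=\tau_{i,k-1}$, which is finite by induction on $k$. The event $T_{i,k}>t$ implies $w_i(t)<1-t$. Markov's inequality with $\theta=(t-1)/(n\e^2t)$ gives (\ref{tail}).
\end{proof}

The next result shows that the repulsion keeps the order and disturbs the loads very little.

\begin{thm}\label{thm:DP}
If $n\e\le1$, then DP is a rotation policy with mean tour length $m$, and
\begin{equation}\label{DPbound}
\av{\sum_{i=1}^n\xi_{i,k}^2}\le(1+C\e^{2/5})\lambda_n\e^4 .
\end{equation}
For any fixed inputs, the saving of DP is $\sum_ig_i-O(1/m)$ as $m\to\infty$. No rotation policy saves more than $\sum_ig_i$.
\end{thm}

\begin{proof}
When $Z_{i+1}=k$ we have $Z_i>k$, and when $Z_1=k+1$ we have $Z_n>k$. This gives (\ref{order}). All moments of $\tau_{i,k}$ are finite by (\ref{tail}). At time $\tau_{n,K}$ the mean of the counters lies in $[K,K+1]$, so Wald's identity gives $\E\tau_{n,K}=K+O(1)$.

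For $k\ge2$, the counter $Z_i$ gains exactly one during cycle $(i,k)$. Hence $\xi_{i,k}$ is $-\e^2$ times the integral of $v_i(Z)$ over that cycle. By the Cauchy--Schwarz inequality,
\begin{equation}\label{split}
\E\xi_{i,k}^2\le(1+\delta)\e^4\,\E\int_{\tau_{i,k-1}}^{\tau_{i,k}}v_i(Z)^2dt
+\bigl(\E\xi_{i,k}^4\bigr)^{1/2}\,\PP(T_{i,k}>1+\delta)^{1/2}.
\end{equation}
The Burkholder--Davis--Gundy inequality and (\ref{tail}) give $\E\xi_{i,k}^4\le C(1+\E T_{i,k}^4)\le Cn$. Since $n\e^2\le\e$, (\ref{tail}) also gives $\PP(T_{i,k}>1+\delta)\le n\exp(-\e^{-1/5}/4)$. The last terms of (\ref{split}), summed over $i$, are thus at most $C\e^{-2}\exp(-\e^{-1/5}/8)\le C\e^5$. We bound the sum of the first terms by (\ref{energy}) with $\tau=\tau_{n,K}$, and (\ref{DPbound}) follows. The remaining statements follow from Proposition \ref{prop:quad}, since $g_i/\e_i^2=O(m)$ and $\e^4=O(m^{-2})$.
\end{proof}

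\subsection{From an Arbitrary Policy to a Dirichlet Integral}

From here to the end of Section \ref{sec:many}, the inputs are identical. We show that every policy with $\LL\le n$ admits counters that nearly keep their order. Define the gaps
\[
\gamma_i(z)=z_i-z_{i+1}\quad(i<n),\qquad\gamma_n(z)=z_n-z_1+1,
\]
so that $\sum_i\gamma_i=1$ and $\mathcal A=\{\min_i\gamma_i>0\}$. For $k\ge1$, let $I_k=[\tau_{1,k+1},\tau_{1,k+2}]$, with length $|I_k|$.

\begin{lem}\label{lem:smooth}
Suppose that $\LL\le n$ and $\delta\le\frac14$. Then $\langle(|I_k|-1)^2\rangle\le10n\e^2$. Moreover, there is a progressively measurable process $u$ such that, with
\[
Y(t)=X(t)+\int_0^tu(s)ds,\qquad e_{i,k}=\max_{t\in I_k}|\gamma_i(Y(t))-H_{i,k}|,
\]
we have
\begin{align}
\int_0^{\tau_{1,K}}|u|^2dt&\le\frac1{1-2\delta}\sum_{k=1}^K\sum_{i=1}^n\xi_{i,k}^2&&\text{for all }K,\label{ucost}\\
\av{\sum_{i=1}^n|I_k|1_{\{e_{i,k}>x\}}}&\le\frac{Cn\e^2}{x^2}&&\text{for }0<x\le\delta.\label{track}
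\end{align}
\end{lem}

The next lemma is a form of the variational formula in \cite{DV}.

\begin{lem}\label{lem:DV}
Let $\nu$ be a finite measure on $\R^d$ with $\int(\Delta V-|\nabla V|^2)d\nu\le M$ for all $V\in C_c^\infty(\R^d)$. Then $\nu=f^2dz$ for some nonnegative $f\in H^1(\R^d)$ with $\int|\nabla f|^2\le M$.
\end{lem}

Both lemmas are proved in the Appendix. Let $\HH=\{z:\sum_iz_i=0\}$, let $\hat Y$ be the orthogonal projection of $Y$ onto $\HH$, and define
\[
\nu_K(\cdot)=\frac1K\,\E\int_0^{\tau_{1,K}}1_{\{\hat Y(t)\in\,\cdot\,\}}dt,
\qquad\Omega=\{z\in\HH:\min_i\gamma_i(z)\ge-\delta\}.
\]
The set $\Omega$ is compact. The total mass of $\nu_K$ tends to one, so every subsequence of $\{\nu_K\}$ has a vague limit point.

\begin{prop}\label{prop:occ}
Under the assumptions of Lemma \ref{lem:smooth}, every vague limit point $\nu$ of $\{\nu_K\}$ has the form $f^2dz$, with $0\le f\in H^1(\HH)$ and
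\begin{equation}\label{fisher}
\int_\HH|\nabla f|^2\le\frac{\LL}{(1-2\delta)\e^2}.
\end{equation}
For an absolute constant $C_0$ and all $0<x\le\delta$,
\begin{equation}\label{soft}
\nu(\HH)\le1,\qquad\sum_{i=1}^n\nu(\gamma_i<-x)\le\frac{C_0n\e^2}{x^2},\qquad
\nu(\Omega)\ge1-\frac{C_0n\e^2}{\delta^2}.
\end{equation}
\end{prop}

\begin{proof}
Extend $V\in C_c^\infty(\HH)$ to $\R^n$ so that it is constant along $(1,\dots,1)$. By It\^o's formula,
\[
2\|V\|_\infty\ge\E\int_0^{\tau_{1,K}}\Bigl(\frac{\e^2}2\Delta V+u\cdot\nabla V\Bigr)dt
\ge\E\int_0^{\tau_{1,K}}\Bigl(\frac{\e^2}2\bigl(\Delta V-|\nabla V|^2\bigr)-\frac{|u|^2}{2\e^2}\Bigr)dt .
\]
Divide by $K$, use (\ref{ucost}), and pass to the limit. Lemma \ref{lem:DV} then gives (\ref{fisher}).

Headways are nonnegative, so $\gamma_i(Y(t))<-x$ at some $t\in I_k$ implies $e_{i,k}>x$. The initial interval $[0,\tau_{1,2}]$ contributes $O(1/K)$ to $\nu_K$. Now (\ref{soft}) follows from (\ref{track}), because under vague limits the mass of an open set cannot increase and the mass of a compact set cannot decrease.
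\end{proof}

\subsection{An Eigenvalue Bound under Approximate Ordering}

If $f$ had unit norm and vanished outside $\mathcal A$, its Dirichlet integral would be at least $\lambda_n$. For large $n$, however, (\ref{soft}) allows almost all of $\nu$ to lie outside $\mathcal A$. We therefore need a bound in which each negative gap causes only a local error.

\begin{lem}\label{lem:key}
Let $n\e\le1$ and $f\in H^1(\HH)$, and suppose that $\nu=f^2dz$ satisfies (\ref{soft}). Then
\[
\int_\HH|\nabla f|^2\ge\lambda_n\bigl(1-C(n\e)^{2/5}\bigr).
\]
\end{lem}

\begin{proof}
Indices are cyclic in this proof. For $\ell\in(0,\infty)^n$ and $j\ne i$, put $L=\sum_l\ell_l$ and $p_{ij}=\ell_i+\ell_{i+1}+\dots+\ell_{j-1}$, so that $p_{ij}+p_{ji}=L$. Define
\[
\Phi_i(\ell)=\sum_{j\ne i}\kappa(p_{ij},p_{ji}),\qquad
\kappa(p,q)=\frac\pi{p+q}\cot\frac{\pi p}{p+q}.
\]
Since $\kappa$ is antisymmetric, $\sum_i\Phi_i=0$. Also $\Phi(\gamma(z))=v(z)$ on $\mathcal A$, and $\Phi$ is homogeneous of degree $-1$. Hence (\ref{eigen}) gives
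\begin{equation}\label{scaled}
-\sum_i(\partial_{\ell_i}-\partial_{\ell_{i-1}})\Phi_i-|\Phi|^2=\frac{\lambda_n}{L^2}.
\end{equation}
The function $\pi\cot\pi x-1/x+1/(1-x)$ is smooth on $[0,1]$. Therefore $|\kappa|\le C(p^{-1}+q^{-1})$ and $|\nabla\kappa|\le C(p^{-2}+q^{-2})$. It follows that $\Phi$ is bounded on $[a,\infty)^n$ for each $a>0$, and that on this set
\begin{equation}\label{local}
|\partial_{\ell_l}\Phi_i|\le C\sum_{r\ge1}(ra)^{-2}\le Ca^{-2}\qquad\text{for all }i,l.
\end{equation}

Take $a=(n\e)^{2/5}/n$, and note that $\e\le a\le\delta$. Widen the gaps by setting $\ell_i(z)=\max\{\gamma_i(z)+2a,a\}$, and let $F(z)=\Phi(\ell(z))$. This field is bounded, Lipschitz, tangent to $\HH$ and constant along $(1,\dots,1)$. In particular, its divergences on $\HH$ and on $\R^n$ agree. Almost everywhere,
\[
\dv F=\sum_i\bigl(1_{\{\gamma_i>-a\}}\partial_{\ell_i}-1_{\{\gamma_{i-1}>-a\}}\partial_{\ell_{i-1}}\bigr)\Phi_i .
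\]
Each gap below $-a$ removes two terms from the sum in (\ref{scaled}), and (\ref{local}) bounds these terms. Using $|\nabla f|^2\ge2f\nabla f\cdot F-f^2|F|^2$ and integrating by parts, we get
\begin{equation}\label{test}
\int|\nabla f|^2\ge\int\bigl(-\dv F-|F|^2\bigr)d\nu
\ge\lambda_n\int\frac{d\nu}{L^2}-\frac C{a^2}\sum_i\nu(\gamma_i<-a),
\end{equation}
where now $L=1+2na+\sum_i(-a-\gamma_i)_+$. By (\ref{soft}),
\[
\int_\Omega(L-1)d\nu\le2na+\int_a^\delta\frac{C_0n\e^2}{x^2}dx\le Cna .
\]
Since $L^{-2}\ge1-2(L-1)$, the right side of (\ref{test}) is at least
\[
\lambda_n\Bigl(1-\frac{C_0n\e^2}{\delta^2}-Cna\Bigr)-\frac{Cn\e^2}{a^4}.
\]
To finish, observe that $n\e^2/\delta^2\le n\e\le na=(n\e)^{2/5}$, that $n\e^2/a^4=n^3(n\e)^{2/5}$, and that $\lambda_n\ge n^3$.
\end{proof}

\subsection{Optimality of DP and the Law of the Headways}

We can now identify the cost of keeping the order.

\begin{thm}\label{thm:sharp}
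For all $n\ge2$ and $\e>0$ with $n\e\le1$,
\[
1-C(n\e)^{2/5}\le\frac{\LL^*(n,\e)}{\frac{\pi^2}3n(n^2-1)\e^2}\le1+C\e^{2/5}.
\]
The loss of DP satisfies the same bounds.
\end{thm}

\begin{proof}
The upper bound is (\ref{DPbound}). For the lower bound we may assume $\delta\le\frac14$, since otherwise it is trivial with $C\ge4$. As TP has loss $n$, it suffices to consider policies with $\LL\le n$. For these, Proposition \ref{prop:occ} and Lemma \ref{lem:key} give $\LL\ge(1-2\delta)\lambda_n\e^2(1-C(n\e)^{2/5})$.
\end{proof}

DP was built from a random-matrix process, and one might expect other good policies to look quite different. The next result shows that their headways cannot. Take the eigenvalues of a Haar-distributed $n\times n$ unitary matrix, choose one of them uniformly, and list the $n$ consecutive spacings from that eigenvalue as fractions of the circle. Let $\mu_n$ be the law of this list. By the CUE eigenvalue density \cite{Mehta}, $\mu_n$ is the image under $\gamma$ of the probability density proportional to $\psi^2$ on the simplex $\mathcal A\cap\HH$.

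\begin{thm}\label{thm:CUE}
Fix $n$. Let $\e\to0$ along a sequence, and for each $\e$ choose a rotation policy so that $\LL/\LL^*(n,\e)\to1$. Then, for every compactly supported Lipschitz function $h$ on $\R^n$,
\[
\lim_{\e\to0}\ \limsup_{K\to\infty}\Bigl|\frac1K\sum_{k=1}^K\E\,h(H_{1,k},\dots,H_{n,k})-\int h\,d\mu_n\Bigr|=0 .
\]
\end{thm}

\begin{proof}
For small $\e$ we have $\LL\le n$ and $\delta\le\frac14$. For each such $\e$, choose a subsequence of $K$ that realizes the upper limit and along which $\nu_K$ converges vaguely, say to $f_\e^2dz$. By (\ref{fisher}) and Theorem \ref{thm:sharp}, $\limsup_{\e\to0}\int|\nabla f_\e|^2\le\lambda_n$. By (\ref{soft}), $\|f_\e\|_2\le1$ and $\int_\Omega f_\e^2\to1$, while $\Omega$ shrinks to the closure of $\mathcal A\cap\HH$.

By Rellich's theorem, every subsequence of $\{f_\e\}$ has a further subsequence that converges in $L^2(\HH)$. The limit $f$ is nonnegative, has norm one, vanishes outside the simplex, and satisfies $\int|\nabla f|^2\le\lambda_n$. A simplex is a Lipschitz domain, so $f\in H_0^1(\mathcal A\cap\HH)$. Since $\psi$ is a positive Dirichlet eigenfunction, $\lambda_n$ is the lowest eigenvalue and is simple. Thus $f=\psi/\|\psi\|_2$ on the simplex, and $\int h(\gamma(z))f_\e(z)^2dz\to\int h\,d\mu_n$.

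It remains to pass from gaps to headways. For a constant $C_h$ depending on $h$ and $n$,
\[
\Bigl|\int_{I_k}h(\gamma(Y(t)))dt-h(H_{1,k},\dots,H_{n,k})\Bigr|
\le C_h\Bigl(\bigl||I_k|-1\bigr|+\delta|I_k|+\sum_i|I_k|1_{\{e_{i,k}>\delta\}}\Bigr).
\]
By Lemma \ref{lem:smooth}, the long-run average of the right side is $O(\e+\delta+\e^2/\delta^2)$, which tends to zero.
\end{proof}

\begin{rem}
With two inputs, the fraction of a tour between the two visits has limiting density $2\sin^2\pi x$ on $[0,1]$. Each cycle length converges to one, yet the headways remain random. Thus a policy whose headways concentrate at $1/n$ is not asymptotically optimal. Holding the visits at equal distances disturbs the loads more than is needed to keep them in order.
\end{rem}

\section{Systems with Many Inputs}\label{sec:many}

When $n\e$ is large, the fluctuation of a single input exceeds the mean headway, and Theorem \ref{thm:sharp} does not apply. Let $S(n,\e)=n-\LL^*(n,\e)$. This is the optimal saving divided by the saving of IRP.

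\subsection{An Upper Bound on the Saving}

We use an elementary maximal inequality. Let $\zeta_i$ be a finite adapted sequence such that each $\zeta_i$, given the past, is centered normal with variance at most one. Let $\chi_i\in\{0,1\}$ be predictable. Then, for $\theta>0$,
\begin{equation}\label{walk}
\E\max_{r\ge0}\sum_{i\le r}\chi_i(\zeta_i-\theta)\le\frac1{2\theta}\,\PP(\chi_i=1\text{ for some }i).
\end{equation}
Indeed, the exponential of $2\theta$ times the partial sum is a supermartingale. Start it just before the first index with $\chi_i=1$. Given that such an index exists, the maximum exceeds $x>0$ with probability at most $e^{-2\theta x}$.

\begin{prop}\label{prop:upper}
If $\e\le1$, then $S(n,\e)\le9(n/\e^2)^{1/3}+8\log n+20$.
\end{prop}

\begin{proof}
Fix a policy and a tour $k$. Write $s_i=\tau_{i,k-1}$, $t_i=\tau_{i,k}$, $T_i=t_i-s_i$ and $W_i(t)=B_i(t)-B_i(t\wedge s_i)$. Put
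\[
U=\sum_i\E(T_i-1)^2,\qquad J=-\sum_i\E\int_{s_i}^{t_i}W_i(t)dt,\qquad\Lambda=t_n-s_1 .
\]
Since $s_n\le t_1$, we have $\Lambda\le T_1+T_n$. By (\ref{wald}),
\begin{equation}\label{tour}
\e^2\sum_i\E T_i-\sum_i\E\xi_{i,k}^2=2\e J-U .
\end{equation}
Define the sets of early and overdue inputs at time $t$ by
\[
P(t)=\{i:t_i\le t<s_i+1\},\qquad O(t)=\{i:s_i+1\le t<t_i\}.
\]
Because $\E\int_{s_i}^{s_i+1}W_i\,dt=0$,
\[
J=\E\int_0^\infty\Bigl(\sum_{i\in P(t)}W_i(t)-\sum_{i\in O(t)}W_i(t)\Bigr)dt .
\]
Also $\E\int(|P(t)|+|O(t)|)dt=\sum_i\E|T_i-1|\le\sqrt{nU}$. For any $\theta>0$ we therefore have $J\le\theta\sqrt{nU}+J_1+J_2+J_3$, where
\begin{gather*}
J_1=\E\int\sum_{i\in P(t)}\bigl(W_i(t)-\theta\bigr)dt,\qquad
J_2=\E\int\sum_{i\in O(t)}\bigl(B_i(t-1)-B_i(t)-\theta\bigr)dt,\\
J_3=-\E\int\sum_{i\in O(t)}W_i(t-1)\,dt .
\end{gather*}

First, fix $t$ and let $\mathcal H_i$ be generated by $\mathcal G_{s_i}$ and the entire paths of $B_1,\dots,B_{i-1}$. These $\sigma$-fields increase with $i$, by (\ref{order}). The variables $W_1(t),\dots,W_{i-1}(t)$ and $\chi_i=1_{\{s_i\le t<s_i+1\}}$ are $\mathcal H_i$-measurable. By the strong Markov property at $s_i$ and the independence of the coordinates, $W_i(t)$ given $\mathcal H_i$ is centered normal with variance $(t-s_i)_+$. The set $P(t)$ consists of the indices with $\chi_i=1$ in the initial segment $\{i:t_i\le t\}$. Applying (\ref{walk}) with $\zeta_i=\chi_iW_i(t)$ gives
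\[
J_1\le\frac1{2\theta}\int_0^\infty\PP(s_1\le t<s_n+1)dt\le\frac{1+\E\Lambda}{2\theta}.
\]

Second, fix $t\ge1$ and put $\chi_i=1_{\{s_i\le t-1<t_n\}}$ and $\zeta_i=B_i(t-1)-B_i(t)$. The $\chi_i$ are $\mathcal G_{t-1}$-measurable, and the $\zeta_i$ are independent standard normal variables given $\mathcal G_{t-1}$. The set $O(t)$ consists of the indices with $\chi_i=1$ in the final segment $\{i:t_i>t\}$. Applying (\ref{walk}) in the order $n,\dots,1$ gives
\[
J_2\le\frac1{2\theta}\int_1^\infty\PP(s_1\le t-1<t_n)dt=\frac{\E\Lambda}{2\theta}.
\]

Third, let $I$ range over the nonempty intervals of $\{1,\dots,n\}$, and set
\[
M(s)=\frac1{n^2}\sum_I\exp\Bigl(-\frac1\e\sum_{i\in I}W_i(s)-\frac1{2\e^2}\sum_{i\in I}(s-s_i)_+\Bigr).
\]
This is a nonnegative supermartingale with $M(0)\le1$. Hence $\Gamma=(\log\sup_sM(s))_+$ satisfies $\PP(\Gamma>x)\le e^{-x}$, so $\E\Gamma\le1$ and $\E\Gamma^2\le2$. Whenever $O(t)$ is nonempty it is an interval, and then
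\[
-\sum_{i\in O(t)}W_i(t-1)\le\frac1{2\e}\sum_{i\in O(t)}(t-1-s_i)+\e(2\log n+\Gamma).
\]
The set of such $t$ has length at most $\Lambda$. Since $\Lambda\le2+|T_1-1|+|T_n-1|$, the Cauchy--Schwarz inequality gives $\E[\Lambda\Gamma]\le2+2\sqrt U$. Consequently,
\[
J_3\le\frac U{4\e}+\e\bigl(2\E[\Lambda]\log n+2+2\sqrt U\bigr).
\]

We combine these bounds, using $2\e\theta\sqrt{nU}\le U/4+4\e^2\theta^2n$ and $4\e^2\sqrt U\le U/4+16\e^4$. All terms in $U$ cancel, and
\[
\frac{2\e J-U}{\e^2}\le4\theta^2n+\frac{1+2\E\Lambda}{\e\theta}+4\E[\Lambda]\log n+20 .
\]
Now average (\ref{tour}) over the tours. The average of each $\E T_i$ tends to one, so
\[
n-\LL\le4\theta^2n+\frac5{\e\theta}+8\log n+20 .
\]
The choice $\theta=(n\e)^{-1/3}$ completes the proof.
\end{proof}

\subsection{Grouped Dyson Policy and the Cube-Root Law}

The order of this bound is attained by combining the two ways of clearing. Neighboring inputs are pooled and cleared together, as in \cite{WCC}, and the pools take turns under DP.

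\begin{thm}\label{thm:cube}
For all $n\ge2$ and $0<\e\le1$,
\[
c\min\bigl\{n,(n/\e^2)^{1/3}\bigr\}\le S(n,\e)\le C\min\bigl\{n,(n/\e^2)^{1/3}\bigr\}.
\]
\end{thm}

\begin{proof}
The upper bound follows from $S\le n$ and Proposition \ref{prop:upper}, since $8\log n+20\le Cn^{1/3}$.

For the lower bound, let $b=\lceil C_1(n\e)^{2/3}\rceil$ and $r=\lfloor n/b\rfloor$, where $C_1\ge1$ is an absolute constant. Suppose that $r\ge2$, and divide the first $rb$ inputs into $r$ consecutive groups of size $b$. A group is a single input with drift $bD_1$ and variance rate $b\sigma_1^2$. Its single-input saving is again $g_1$, and its coefficient of variation is $\e'=\e/\sqrt b$. Run DP on the groups. Since $r\e'\le C_1^{-3/2}$, (\ref{DPbound}) shows that the loss satisfies $\LL'\le Cr(r\e')^2\le r/6$ if $C_1$ is large enough. The groups save $g_1(r-\LL')$.

Clear the remaining inputs, fewer than $b$ in number, together with the last group. Let $T_k$ and $\xi'_k$ be the cycle lengths and load deviations of that group. Each remaining input is independent of the clearing times, so its deviations have second moment $\E(T_k-1)^2+\e^2\E T_k$. By the calculation in Proposition \ref{prop:quad}, its delay rate exceeds that under TP by at most $g_1\e^{-2}\langle(T_k-1)^2\rangle$. From (\ref{wald}),
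\[
\langle(T_k-1)^2\rangle\le2\langle(\xi'_k)^2\rangle+2(\e')^2\le\frac{2\e^2}b(\LL'+1).
\]
Hence $S\ge r-3\LL'-2\ge r/2-2$. IRP gives $S\ge1$ for every value of $r$. Therefore
\[
S\ge\max\Bigl\{1,\frac r2-2\Bigr\}\ge\frac{r+1}7\ge\frac{n}{7\bigl(1+C_1(n\e)^{2/3}\bigr)},
\]
which is the required bound.
\end{proof}

\begin{rem}
For the Brownian approximation of Poisson demand, $\sigma_1^2=D_1$, and $n/\e^2=nD_1m$ is the mean number of orders collected in a tour. Up to constants, rotation then multiplies the saving of IRP by the number of inputs or by the cube root of the number of orders per tour, whichever is smaller. Table \ref{tab} collects the results.
\end{rem}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ll}
\hline
TP & $0$\\
IRP \cite{WCC} & $1$\\
Optimal rotation, $n\e\le1$ & $n-\frac{\pi^2}3n(n^2-1)\e^2\bigl(1+O((n\e)^{2/5})\bigr)$\\
Optimal rotation, $1/n\le\e\le1$ & $\Theta\bigl((n/\e^2)^{1/3}\bigr)$\\
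No order constraint & $n$\\
\hline
\end{tabular}
\caption{Saving in AWDR for identical inputs, in units of $g_1$.}\label{tab}
\end{table}

\section{Average Cost Model}\label{sec:cost}

We return to the original time unit and optimize over $m$. Let $m^*=\sqrt{2A_D/\sum_i\omega_iD_i}$.

\begin{thm}
Fix the inputs, which need not be identical, and let $A_D\to\infty$. The infimum of $AC$ over rotation policies is
\[
\sqrt{2A_D\sum_{i=1}^n\omega_iD_i}+\sum_{i=1}^nc_iD_i-\sum_{i=1}^n\frac{\omega_i\sigma_i^2}{2D_i}+\mathcal R,
\qquad0\le\mathcal R=O(1/m^*).
\]
For identical inputs,
\[
\mathcal R=(1+o(1))\,\frac{\pi^2n(n^2-1)\,\omega_1\sigma_1^4}{6D_1^3\,m^*}.
\]
The average cost of DP with $m=m^*$ satisfies the same expansions.
\end{thm}

\begin{proof}
By Proposition \ref{prop:quad}, $\mathcal R$ is the infimum of
\[
\frac{(m-m^*)^2}{2m}\sum_i\omega_iD_i+\av{\sum_i\frac{g_i}{\e_i^2}\xi_{i,k}^2}.
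\]
Both terms are nonnegative, and DP with $m=m^*$ makes their sum $O(1/m^*)$ by Theorem \ref{thm:DP}. The first term shows that any policy doing at least as well has $m/m^*\to1$. For identical inputs and such $m$, Theorem \ref{thm:sharp} shows that the infimum of the second term, and its value under DP, are both $(1+o(1))g_1\lambda_n\sigma_1^2/(D_1^2m^*)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Clearing several inputs at one instant averages their gains from feedback. Clearing them in rotation adds these gains, provided that tours are long. For identical inputs, the remaining cost of the order is governed by the Dirichlet eigenvalue $\frac{\pi^2}3n(n^2-1)$, and attaining it forces CUE headways. Once the number of inputs exceeds about $1/\e$, the saving grows only as a cube root, and this order is achieved by rotating among groups.

Several questions remain open. We have not found the constant in the cube-root law, or the coefficient of $1/m$ for unequal inputs. Theorem \ref{thm:CUE} is proved for fixed $n$. We expect, but have not proved, that the headways have sine-kernel statistics whenever $n\to\infty$ and $n\e\to0$. Positive travel times between the inputs are another natural extension.

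\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
Put
\[
R_{i,k}=|\xi_{i,k}|+\e\max_{\tau_{i,k-1}\le t\le\tau_{i,k}}|B_i(t)-B_i(\tau_{i,k-1})| .
\]
Then $|T_{i,k}-1|\le R_{i,k}$. Doob's inequality gives $\E R_{i,k}^2\le2\E\xi_{i,k}^2+8\e^2\E T_{i,k}$, so
\begin{equation}\label{Rbound}
\av{\sum_iR_{i,k}^2}\le10n\e^2 .
\end{equation}
Since $|I_k|=T_{1,k+2}$, this proves the first claim.

We subtract each deviation $\xi_{i,k}$ from $X_i$ at a constant rate, over a window of length $1-2\delta$. The window starts at the visit, unless the previous window is still open. Precisely, let $\rho_{i,1}=\tau_{i,1}$ and $\rho_{i,k}=\max\{\tau_{i,k},\rho_{i,k-1}+1-2\delta\}$, and set
\[
u_i(t)=-\frac1{1-2\delta}\sum_{k\ge1}\xi_{i,k}1_{\{\rho_{i,k}<t\le\rho_{i,k}+1-2\delta\}}.
\]
This process is predictable. The windows of one input are disjoint, and those with $k>K$ do not start before $\tau_{1,K}$. This proves (\ref{ucost}).

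Next we count the windows that start late. The lags $y_{i,k}=\rho_{i,k}-\tau_{i,k}$ satisfy $y_{i,1}=0$ and $y_{i,k}=(y_{i,k-1}+1-2\delta-T_{i,k})_+$. Hence
\[
y_{i,k}-y_{i,k-1}\le-\delta1_{\{y_{i,k}>0\}}+(R_{i,k}-\delta)_+ .
\]
Sum over $k$, and use $y_{i,K}\ge0$ and $(R-\delta)_+\le R^2/(4\delta)$. We obtain
\[
\#\{k\le K:y_{i,k}>0\}\le\frac1{4\delta^2}\sum_{k\le K}R_{i,k}^2 .
\]
Fix $x\in(0,\delta]$, and call visit $(i,k)$ \emph{irregular} if $y_{i,k}>0$ or $R_{i,k}>x/6$. By the last display and (\ref{Rbound}), the long-run mean number of irregular visits per tour is at most $Cn\e^2/x^2$.

Suppose that $y_{i,k}=0$ and $t\in[\tau_{i,k},\tau_{i,k+2}]$. Then windows $1,\dots,k-1$ of input $i$ have ended, and windows $k+2,k+3,\dots$ have not begun. Since $X_i(\tau_{i,k})=k+\sum_{l\le k}\xi_{i,l}$, there are $\alpha,\beta\in[0,1]$ with
\[
Y_i(t)=k+X_i(t)-X_i(\tau_{i,k})+\alpha\xi_{i,k}-\beta\xi_{i,k+1}.
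\]
It follows that
\begin{equation}\label{clock}
|Y_i(t)-(k+t-\tau_{i,k})|\le R_{i,k}+R_{i,k+1}+R_{i,k+2}.
\end{equation}
By (\ref{order}), $I_k\subset[\tau_{j,k},\tau_{j,k+2}]$ for $1\le j\le n+1$. Apply (\ref{clock}) to the visits $(i,k)$ and $(i+1,k)$ and subtract, recalling that $(n+1,k)$ means $(1,k+1)$. This shows that $e_{i,k}\le x$ unless one of the six visits $(j,l)$ with $j\in\{i,i+1\}$ and $k\le l\le k+2$ is irregular. Each visit occurs in this way for at most six pairs $(i,k)$, so
\[
\av{\sum_i1_{\{e_{i,k}>x\}}}\le\frac{Cn\e^2}{x^2}.
\]
Finally, $|I_k|\le T_{i,k+1}+T_{i,k+2}\le4+R_{i,k+1}^2+R_{i,k+2}^2$. Therefore
\[
|I_k|1_{\{e_{i,k}>x\}}\le4\cdot1_{\{e_{i,k}>x\}}+R_{i,k+1}^2+R_{i,k+2}^2,
\]
and (\ref{track}) follows from (\ref{Rbound}) and $x\le1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:DV}]
Since $\nu$ is finite, a smooth cutoff and dominated convergence extend the hypothesis to all smooth $V$ that are bounded together with their first two derivatives. Let $\varrho_\eta$ be the convolution of $\nu$ with the centered Gaussian density of variance $\eta$. Averaging over translates of $V$ shows that $\varrho_\eta\,dz$ satisfies the same hypothesis. Take $V=-\frac12\log(\varrho_\eta+s)$ with $s>0$, and integrate by parts:
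\[
M\ge\int\Bigl(\frac{|\nabla\varrho_\eta|^2}{2(\varrho_\eta+s)}-\frac{\varrho_\eta|\nabla\varrho_\eta|^2}{4(\varrho_\eta+s)^2}\Bigr)dz
\ge\int\frac{|\nabla\varrho_\eta|^2}{4(\varrho_\eta+s)}\,dz .
\]
Letting $s\downarrow0$ gives $\int|\nabla\sqrt{\varrho_\eta}|^2\le M$. Thus $\{\sqrt{\varrho_\eta}\}$ is bounded in $H^1(\R^d)$. Along a sequence $\eta\downarrow0$ it converges to some $f\ge0$, weakly in $H^1$ and strongly in $L^2$ on compact sets. Then $\nu=f^2dz$, and $\int|\nabla f|^2\le M$ by lower semicontinuity.
\end{proof}

\end{document}
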